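# Sharp growth thresholds for exponential sensitivity in optimal control of semilinear heat equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extremal equations of tracking problems for the heat equation with nonlinearity $|x|^{d-1}x$, $d>2$, in dimension $n\ge2$, near a bounded solution whose linearization is invertible uniformly in the horizon. The control is distributed ($\ell=0$) or of Neumann type ($\ell=1$). Perturbations satisfy a qualitative boundedness condition, but are small only in an $L_2$-type norm ($k=1$) or in the dual energy norm ($k=0$). If $(n-4-2k+2\ell)(d-1)\le4$, we prove local uniqueness and exponentially weighted Lipschitz estimates, uniformly in the horizon. In these estimates, differences in the data of the state equation are measured in the stronger norm. If the inequality fails, we construct a stable problem with arbitrarily small targets that admit two optimal controls. Moreover, an arbitrarily small change of a small target in the last unit of time can then change the initial part of the optimal control by an amount independent of the horizon. For boundary control in three dimensions and $k=0$, the threshold is $d=5$.

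## 1. Introduction

In this paper we determine how fast the nonlinearity of a heat equation may grow before exponential sensitivity of the associated optimal control problem is lost. Exponential sensitivity means that the effect of a perturbation of the first-order conditions decays exponentially in time, with constants independent of the horizon $T$. It allows a Model Predictive Controller, which implements the control only on an initial interval $[0,\tau]$, to treat the rest of the horizon coarsely.

For linear quadratic parabolic problems, Grüne, Schaller and Schiela [7] proved this property for perturbations in $E_0=(L_2(0,T;V^*)\times L_2(\Omega))^2$. In [8] they passed to nonlinear problems by an implicit function theorem in scaled spaces. Their application to semilinear equations requires distributed control and perturbations in the smaller space $E_1=(L_2(0,T;L_2(\Omega))\times V)^2$. It also requires differentiable superposition operators from $L_p$ to $L_2$ with $p<2n/(n-2)$. For a nonlinearity of degree $d$ this means $d<n/(n-2)$, which excludes the cubic equation in three dimensions.

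We show that the actual limit lies well beyond this range. Consider perturbations that are small in $E_k$, and let $\ell=0$ for distributed control and $\ell=1$ for Neumann control. For $f(x)=|x|^{d-1}x$, $d>2$, the dividing condition is
$$
(n-n_*)(d-1)\le4,\qquad n_*:=4+2k-2\ell. \tag{1}
$$
The admissible degrees are thus as follows.

| | small in $E_1$ | small in $E_0$ |
|---|---|---|
| distributed control | all $d$ if $n\le6$, else $d\le\frac{n-2}{n-6}$ | all $d$ if $n\le4$, else $d\le\frac{n}{n-4}$ |
| Neumann control | all $d$ if $n\le4$, else $d\le\frac{n}{n-4}$ | all $d$ if $n=2$, else $d\le\frac{n+2}{n-2}$ |

As in [8], the reference solution is bounded and has a $T$-uniformly invertible linearization. We consider perturbations for which the linear heat equation has bounded solutions, but no constant depends on these bounds. Nearby solutions then exist for every $n$ and $d$, and their distance to the reference solution satisfies a weighted energy estimate (Theorem 7). Under (1) they are unique, and a weighted estimate holds between any two of them, with the data of the state equation measured as in $E_1$ (Theorem 9). If (1) fails, both of the latter properties break down, even for global minimizers of a stable problem (Theorem 18). The positive results extend to monotone $f$ with $|f''|\le K(1+f')^\theta$. For odd $f$ that are convex on $[0,\infty)$ and grow fast enough, our exponent $\theta$ is optimal when $n_*\le n\le n_*+4$ (Theorem 14).

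Let us place these results in the literature. Turnpike theorems for semilinear heat equations under smallness assumptions were proved in [15, 16, 18]. Kunisch and Priyasad [11, 12] study dependence on initial data in $L_2(\Omega)$ and $H^1(\Omega)$, assuming differentiable superposition operators. For decay of sensitivity in discrete time we refer to [9, 13, 17].

The condition $|f''|\le K(f')^\theta$, $\theta<1$, and the idea of bounding second-order terms by the monotone term in the energy identity are due to Ahmad Ali, Deckelnick and Hinze [2, 3]. They obtain sufficient conditions for unique global minima of elliptic problems with $n\le3$. Pighin [14] constructed semilinear problems with large targets and several minimizers. Christof and Hafemeyer [5] derived nonuniqueness and instability from Klee's theorem on Chebyshev sets [10], varying both the desired state and the desired control, without a bound on their size.

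Our positive results avoid differentiating superposition operators in $L_p$. The linearization is in general not norm continuous, because $f'(x)$ can be huge on a small set. However, $f'(x)$ has the good sign, and we show that the corresponding solution operators are still close in norm. For the counterexample we use a quantitative version of the Chebyshev set argument on a small parabolic cylinder. Unique continuation then lets the end of the horizon decide between the resulting minimizers.

Section 2 fixes the setting, and Section 3 contains the linear estimates. The positive results are proved in Section 4 and the examples are constructed in Section 5.

## 2. Setting and preliminaries

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded smooth domain, $T\ge1$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. We distinguish two cases.

- $\ell=0$: $V=H^1_0(\Omega)$ or $H^1(\Omega)$, and $U=L_2(\Omega_c)$ with $\Omega_c\subset\Omega$ open and nonempty.
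- $\ell=1$: $V=H^1(\Omega)$, and $U=L_2(\Gamma_c)$ with $\Gamma_c\subset\partial\Omega$ relatively open and nonempty.

The operator $B^*\colon V\to U$ is the restriction or the trace, respectively. We set $A=I-\Delta\colon V\to V^*$ and $W=L_2(0,T;V)\cap H^1(0,T;V^*)$. The symbol $\|\cdot\|$ denotes the norm of $L_2(Q)$ or of $L_2(0,T;U)$.

Throughout, $f\in C^2(\mathbb R)$ satisfies $f(0)=0$ and $f'\ge0$. Given $\kappa\in\mathbb R$ and the indicator function $\chi$ of an observation region, we consider
$$
\min\ \tfrac12\|\chi(x-x_{\rm d})\|^2+\tfrac12\|u\|^2\quad\text{s.t.}\quad x'+Ax-\kappa x+f(x)=Bu,\quad x(0)=x_0. \tag{2}
$$
For $z=(x,\lambda)\in Z:=(W\cap L_\infty(Q))^2$ define
$$
G(z)=\begin{pmatrix}-\lambda'+A\lambda-\kappa\lambda+f'(x)\lambda+\chi x\\ \lambda(T)\\ x'+Ax-\kappa x+f(x)-BB^*\lambda\\ x(0)\end{pmatrix}.
$$
The extremal equations of (2) are $G(z)=(\chi x_{\rm d},0,0,x_0)$, with $u=B^*\lambda$. Given a reference solution $z^0=(x^0,\lambda^0)\in Z$, we study
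$$
G(z)=G(z^0)+\varepsilon,\qquad\varepsilon=(\varepsilon_1,\varepsilon_T,\varepsilon_2,\varepsilon_0). \tag{3}
$$

The perturbation spaces are $E_k=D_k\times D_k$, where
$$
D_0=L_2(0,T;V^*)\times L_2(\Omega),\qquad D_1=L_2(Q)\times V.
$$
Let $z_\varepsilon=(y_\varepsilon,p_\varepsilon)\in W^2$ solve the uncoupled heat equations
$$
(-p'+Ap,\ p(T),\ y'+Ay,\ y(0))=\varepsilon.
$$
We call $\varepsilon$ *regular* if $z_\varepsilon$ is bounded. Perturbations with bounded components are regular, so the regular ones form a dense subspace of $E_k$.

A *$\mu$-scaling* is a positive function $s\in C^1([0,T])$ with $|s'|\le\mu s$. Examples are $e^{-\mu t}$ and $(e^{-\mu t}+e^{-\mu(T-t)})^{-1}$. We write $s\varepsilon=(s\varepsilon_1,s(T)\varepsilon_T,s\varepsilon_2,s(0)\varepsilon_0)$.

For $0\le a\in L_\infty(Q)$ we use the energy norms
$$
[y]_a^2=\|y\|^2_{L_\infty(0,T;L_2(\Omega))}+\|y\|^2_{L_2(0,T;V)}+\int_Qay^2,\qquad[y]=[y]_0 .
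$$
Norms of pairs are taken componentwise.

**Assumption 1.** There are $K\ge1$ and $\theta\in[0,1]$, independent of $T$, such that

i) $|f''|\le K(1+f')^\theta$ on $\mathbb R$;

ii) $|x^0|,|\lambda^0|\le K$;

iii) the linearization $G'(z^0)\colon W^2\to E_0$ is bijective, and $[G'(z^0)^{-1}\eta]\le K\|\eta\|_{E_0}$ for all $\eta\in E_0$.

Constants $c$ may depend on $\Omega,B,\kappa,f,K,\theta$, but not on $T$. Constants that may depend on $T$ are written $c_T$.

**Remark 2.** Condition i) holds for $|x|^{d-1}x$, $d>2$, with $\theta=\frac{d-2}{d-1}$. With $\theta=1$ it holds for $\sinh x$ and for every nondecreasing polynomial.

For $\ell=0$, condition iii) follows from a $T$-uniform inverse on $E_1$, as obtained in [8, Section 4] under positivity and stabilizability assumptions. Indeed, $G'(z^0)z_\eta-\eta$ has $E_1$-norm at most $c\|\eta\|_{E_0}$.

For both values of $\ell$, conditions ii) and iii) hold for the *model problem* $\kappa=0$, $\chi=1$, $z^0=0$. Here $G'(0)(y,p)=\eta$ is the optimality system of a strictly convex linear quadratic problem, so it is uniquely solvable. Testing each equation with the other unknown gives $\|y\|^2+\|B^*p\|^2\le c\|\eta\|_{E_0}[(y,p)]$. The energy estimates give $[(y,p)]\le c(\|y\|+\|B^*p\|+\|\eta\|_{E_0})$, and iii) follows.

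To treat both types of control at once, we equip $\widehat Q=Q\cup\Sigma$ with the sum of the volume and surface measures. We write $\|\cdot\|_m$ for the norm of $L_m(\widehat Q)$. The map $\gamma y=(y,y|_\Sigma)$ is bounded from $L_2(0,T;V)$ to $L_2(\widehat Q)$, and $\gamma^*$ denotes its adjoint.

Integrating the Gagliardo–Nirenberg inequality and the $W^{1,1}$-trace inequality for $|y|^m$ in time yields
$$
\begin{aligned}
\|y\|_{L_m(Q)}&\le c[y]\qquad(2\le m\le2+4/n),\\
\|y\|_{L_m(\Sigma)}&\le c[y]\qquad(2\le m\le2+2/n),\\
\|\gamma y\|_2^2&\le c\|y\|\,[y].
\end{aligned} \tag{4}
$$
We also use three standard facts about
$$
y'+Ay+ay=g,\qquad y(0)=y_0,\qquad0\le a\in L_\infty(Q), \tag{5}
$$
and about its time reversal. Let $y_0=0$.

- (P1) If $|g|\le C(1+a)$, then $|y|\le C$.
- (P2) If $g=\gamma^*h$, then $|y|\le c\|h\|_\infty$ and $|y|\le c_T\|h\|_{n+2}$, independently of $a$.
- (P3) If $a=0$ and $g=\gamma^*h$, the map $h\mapsto y$ is compact from $L_\infty(\widehat Q)$ to $C(\overline Q)$.

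The comparison principle gives (P1) and reduces (P2) to $a=0$. The first bound in (P2) then follows from a stationary supersolution, and the second from [19, Theorem 5.5]. Property (P3) is a consequence of the Hölder estimate up to the boundary [6, Chapter III].

## 3. Bounds for solution operators that are independent of $T$ and of the potential

### 3.1. Weighted integrability

Set $\nu=1+2(1-\theta)/n$ and $q_j=2n/(n-j)$ for $j=0,1,2$, except that $q_2=4$ if $n=2$. The following lemma uses a classical test function, cf. [4, Theorem 2.3], but retains the term containing the potential.

**Lemma 3.** *Let $y$ solve (5), and consider one of the following cases.*

- *$j=0$ and $\mathcal D=\|(g,y_0)\|_{D_0}$.*
- *$j=1$, $\ell=1$, $g=h+Bu$ and $\mathcal D=\|(h,y_0)\|_{D_1}+\|u\|$.*
- *$j=2$, $g=h$ and $\mathcal D=\|(h,y_0)\|_{D_1}$.*

*Then, with $c$ independent of $a$,*
$$
\Big(\int_Q(1+a)^\theta|y|^m\Big)^{1/m}\le c\,\mathcal D\qquad\text{for }2\le m\le\nu q_j .
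$$

*Proof.* Write $q=q_j$ and $Y=|y|^{q/2}$. We claim that $[Y]_a^2\le c\mathcal D^q$. For $j=0$ this is the energy estimate.

For $j=1,2$ we may assume, by density and Fatou's lemma, that the data are bounded. Then $y$ is bounded. Testing with $|y|^{q-2}y$ and using $V\hookrightarrow L_q(\Omega)$ gives
$$
[Y]_a^2\le c\Big(\|y_0\|_V^q+\|h\|\,\|Y\|_{L_{4-4/q}(Q)}^{2-2/q}+\|u\|\,\|Y\|_{L_{4-4/q}(\Sigma)}^{2-2/q}\Big),
$$
where the last term is absent for $j=2$. Since $2\le4-4/q_j\le2+2j/n$, the claim follows from (4) and Young's inequality.

Hölder's inequality and (4) now yield
$$
\int_Q(1+a)^\theta Y^{2\nu}\le\Big(\int_Q(1+a)Y^2\Big)^\theta\Big(\int_QY^{2+4/n}\Big)^{1-\theta}\le c\,\mathcal D^{\nu q}.
$$
This is the case $m=\nu q$. The case $m=2$ follows from the energy estimate, and the remaining cases follow by interpolation. ∎

### 3.2. Coefficients that are large on a small set

For $\mathbf a=(a_1,a_2,b)\in L_\infty(Q)^3$ define $N_{\mathbf a},M_{\mathbf a}\colon W^2\to E_0$ by
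$$
\begin{aligned}
N_{\mathbf a}(y,p)&=(-p'+Ap+a_2p+by,\ p(T),\ y'+Ay+a_1y,\ y(0)),\\
M_{\mathbf a}(y,p)&=N_{\mathbf a}(y,p)-(\kappa p-\chi y,\ 0,\ \kappa y+BB^*p,\ 0).
\end{aligned}
$$
Then $G'(z^0)=M_{\mathbf a^0}$ with $\mathbf a^0=(f'(x^0),f'(x^0),f''(x^0)\lambda^0)$.

For pairs we write $\gamma(y,p)=(\gamma y,\gamma p)$ and $\gamma^*(h_1,h_2)=(\gamma^*h_1,0,\gamma^*h_2,0)$. With this notation
$$
M_{\mathbf a}=N_{\mathbf a}-\gamma^*\mathsf C\gamma,
$$
where $\mathsf C$ is multiplication by a bounded matrix function on $\widehat Q$ that does not depend on $\mathbf a$.

The triangular operator $N_{\mathbf a}$ is invertible, and we set
$$
\mathsf R_{\mathbf a}=\gamma N_{\mathbf a}^{-1}\gamma^*,\qquad[(y,p)]_{\mathbf a}=[y]_{a_1}+[p]_{a_2}.
$$

**Definition 4.** Let $L\ge K^2$ and $\sigma\in(0,1]$. The triple $\mathbf a$ is *$L$-admissible* if $a_1,a_2\ge0$ and $|b|\le L(1+\min\{a_1,a_2\})$. It is *$\sigma$-close* if there is a measurable $S\subset Q$ with
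$$
|\mathbf a-\mathbf a^0|\le\sigma\ \text{ on }Q\setminus S,\qquad\int_S|\mathbf a-\mathbf a^0|\le\sigma .
$$

The triple $\mathbf a^0$ is $L$-admissible. In the rest of this section constants may depend on $L$.

**Lemma 5.** *Let $\mathbf a$ be $L$-admissible. Then*
$$
[N_{\mathbf a}^{-1}\eta]_{\mathbf a}\le c\|\eta\|_{E_0},\qquad\|\mathsf R_{\mathbf a}h\|_\infty\le c_T\|h\|_{n+2}.
$$
*If $\mathbf a$ is also $\sigma$-close, then $\|(\mathsf R_{\mathbf a}-\mathsf R_{\mathbf a^0})h\|_2\le c\,\sigma^{1/(n+2)}\|h\|_2$.*

*Proof.* Admissibility gives $\int_Q|byp|\le L[y]_{a_1}[p]_{a_2}$. The energy estimates for $y$ and then for $p$ therefore prove the first bound. By (4), the same estimates show that $\mathsf R_{\mathbf a}$ is bounded on $L_2$, and from $L_{m'}$ to $L_m$, where $m=2+2/n$ and $m'$ is the dual exponent.

Next, (P2) bounds $y$ and the part of $p$ generated by $h_1$. Since $|by|\le L(1+a_2)\|\gamma y\|_\infty$, property (P1) bounds the rest of $p$. Hence $\|\mathsf R_{\mathbf a}h\|_\infty\le c\|h\|_\infty$ and $\|\mathsf R_{\mathbf a}h\|_\infty\le c_T\|h\|_{n+2}$.

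Let $\tilde{\mathbf a}$ be a second $L$-admissible triple. Then $(\tilde a_2,\tilde a_1,\tilde b)$ is $L$-admissible as well. Put
$$
(y,p)=N_{\mathbf a}^{-1}\gamma^*h,\qquad(\phi,\psi)=N_{(\tilde a_2,\tilde a_1,\tilde b)}^{-1}\gamma^*g .
$$
Integration by parts gives
$$
\int_{\widehat Q}g\cdot(\mathsf R_{\mathbf a}-\mathsf R_{\tilde{\mathbf a}})h=\int_Q(\tilde a_1-a_1)y\psi+(\tilde a_2-a_2)p\phi+(\tilde b-b)y\phi .
$$
Consequently,
$$
\|\mathsf R_{\mathbf a}-\mathsf R_{\tilde{\mathbf a}}\|_{L_2\to L_2}\le c\|\mathbf a-\tilde{\mathbf a}\|_{L_\infty(Q)},\qquad
\|\mathsf R_{\mathbf a}-\mathsf R_{\tilde{\mathbf a}}\|_{L_\infty\to L_1}\le c\|\mathbf a-\tilde{\mathbf a}\|_{L_1(Q)} .
$$
We interpolate the second inequality with the bound from $L_{m'}$ to $L_m$, with weights $\frac1{n+2}$ and $\frac{n+1}{n+2}$. The Riesz–Thorin theorem gives
$$
\|\mathsf R_{\mathbf a}-\mathsf R_{\tilde{\mathbf a}}\|_{L_2\to L_2}\le c\|\mathbf a-\tilde{\mathbf a}\|_{L_1(Q)}^{1/(n+2)} .
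$$
To conclude, compare both $\mathbf a$ and $\mathbf a^0$ with the admissible triple that equals $\mathbf a$ on $S$ and $\mathbf a^0$ elsewhere. ∎

The invertibility of $G'(z^0)$ now carries over to all close admissible coefficients.

**Theorem 6.** *Let Assumption 1 hold and let $L\ge K^2$. There are $\sigma,\mu,c>0$, independent of $T$, with the following property. If $\mathbf a$ is $L$-admissible and $\sigma$-close, then $M_{\mathbf a}$ is bijective and*
$$
[sz]_{\mathbf a}\le c\|sM_{\mathbf a}z\|_{E_0}
$$
*for all $z\in W^2$ and all $\mu$-scalings $s$.*

*Proof.* On $L_2(\widehat Q)^2$, the operator $I-\mathsf R_{\mathbf a^0}\mathsf C$ has the inverse $I+\gamma M_{\mathbf a^0}^{-1}\gamma^*\mathsf C$, which is bounded independently of $T$. For small $\sigma$, Lemma 5 and a Neumann series show that $I-\mathsf R_{\mathbf a}\mathsf C$ is uniformly invertible too. The identity
$$
M_{\mathbf a}^{-1}=N_{\mathbf a}^{-1}+N_{\mathbf a}^{-1}\gamma^*\mathsf C(I-\mathsf R_{\mathbf a}\mathsf C)^{-1}\gamma N_{\mathbf a}^{-1}
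$$
then proves the claim for $s=1$.

For general $s$ we use the scaling argument of [7, 8]. With $z=(y,p)$ we have
$$
M_{\mathbf a}(sz)=sM_{\mathbf a}z+(-s'p,\,0,\,s'y,\,0). \tag{6}
$$
The last term has $E_1$-norm at most $c\mu\|sz\|$ and can be absorbed if $\mu$ is small. ∎

## 4. Exponential turnpike and sensitivity results up to the threshold

Given $\rho>0$, let $\mathcal S(\varepsilon)$ be the set of solutions $z\in Z$ of (3) with $\|z-z^0\|\le\rho$. Our first result holds in every dimension.

**Theorem 7.** *Let Assumption 1 hold. There are $\rho,\delta,\mu,c>0$, independent of $T$, such that $\mathcal S(\varepsilon)\ne\emptyset$ for every regular $\varepsilon$ with $\|\varepsilon\|_{E_0}\le\delta$. Moreover,*
$$
[s(z-z^0)]\le c\|s\varepsilon\|_{E_0}
$$
*for all $z\in\mathcal S(\varepsilon)$ and all $\mu$-scalings $s$.*

*Proof.* *Step 1: the estimate.* Let $z\in\mathcal S(\varepsilon)$ and $(y,p)=z-z^0$. Then $M_{\mathbf a}(y,p)=\varepsilon$ with
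$$
a_1=\int_0^1f'(x^0+\xi y)\,d\xi,\qquad a_2=f'(x),\qquad b=\lambda^0\int_0^1f''(x^0+\xi y)\,d\xi .
$$
Assumption 1 gives $|b|\le K^2(1+a_1)$. Where $|y|\le1$ we have $|b|\le c$. Where $|y|>1$, the identity $by=\lambda^0(a_2-f'(x^0))$ gives $|b|\le c(1+a_2)$. Thus $\mathbf a$ is $L$-admissible for some $L$ depending only on $f$ and $K$. Let $\sigma$ be the corresponding number from Theorem 6.

Apply Lemma 5 to $N_{\mathbf a}(y,p)=\gamma^*\mathsf C\gamma(y,p)+\varepsilon$. With the last inequality in (4) and Young's inequality, we obtain $[(y,p)]_{\mathbf a}\le c(\rho+\delta)$.

By uniform continuity of $f'$ and $f''$ on $[-K-1,K+1]$, there is $\iota\in(0,1)$ such that $|\mathbf a-\mathbf a^0|\le\sigma$ wherever $|y|\le\iota$. Since $a_2\le f'(x^0)+K(1+a_1)|y|$, we also have
$$
\int_{\{|y|>\iota\}}(1+a_1+a_2)\le c\,\iota^{-2}[y]_{a_1}^2 . \tag{7}
$$
Hence $\mathbf a$ is $\sigma$-close if $\rho+\delta$ is small. Theorem 6 yields
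$$
[s(y,p)]_{\mathbf a}\le c\|s\varepsilon\|_{E_0}. \tag{8}
$$
We fix $\rho$ and decrease $\delta$ so that (8) implies $\|z-z^0\|<\rho$.

*Step 2: a pointwise bound.* Set $\zeta=\gamma(y,p)$, so that $\zeta=\mathsf R_{\mathbf a}\mathsf C\zeta+\gamma N_{\mathbf a}^{-1}\varepsilon$. We have
$$
N_{\mathbf a}^{-1}\varepsilon=z_\varepsilon-N_{\mathbf a}^{-1}(a_2p_\varepsilon+by_\varepsilon,\,0,\,a_1y_\varepsilon,\,0),
$$
which is bounded by $c\|\gamma z_\varepsilon\|_\infty$ because of (P1). Lemma 5 and Hölder's inequality give
$$
\|\zeta\|_\infty\le c_T\|\zeta\|_\infty^{n/(n+2)}\|\zeta\|_2^{2/(n+2)}+c\|\gamma z_\varepsilon\|_\infty .
$$
Therefore there is $R=R(T,\varepsilon)$ such that $\|\zeta\|_\infty<R$ for all $z\in\mathcal S(\vartheta\varepsilon)$ and all $\vartheta\in[0,1]$.

*Step 3: existence.* For $\zeta=(y,p)\in L_\infty(\widehat Q)^2$ define $F(\zeta)=0$ on $\Sigma$ and
$$
F(\zeta)=\big(f'(x^0+y)(\lambda^0+p)-f'(x^0)\lambda^0,\ f(x^0+y)-f(x^0)\big)\quad\text{on }Q .
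$$
Solutions in $Z$ of (3) with perturbation $\vartheta\varepsilon$ correspond bijectively to solutions of
$$
\Psi(\zeta):=\zeta-\mathsf R_{\mathbf 0}(\mathsf C\zeta-F(\zeta))=\vartheta\,\gamma z_\varepsilon , \tag{9}
$$
where $\mathbf 0=(0,0,0)$. By (P3), $\Psi$ is a compact $C^1$ perturbation of the identity.

Let $\mathcal O=\{\zeta:\|\zeta\|_{L_2(Q)}<\rho,\ \|\zeta\|_\infty<R\}$. By Steps 1 and 2, equation (9) has no solution on $\partial\mathcal O$. For $\vartheta=0$, the only solution in $\mathcal O$ is $0$, by (8). The derivative $\Psi'(0)$ is injective because $G'(z^0)$ is. Hence the Leray–Schauder degree is $\pm1$ for every $\vartheta\in[0,1]$, and $\mathcal S(\varepsilon)\neq\emptyset$. ∎

In particular, smallness in $L_2(\Omega)$ suffices for the existence of an extremal with the turnpike property.

**Corollary 8.** *Let $x_{\rm d}$ be independent of time. Let $(\bar x,\bar\lambda)$ solve the steady extremal equations and satisfy Assumption 1 as a function constant in time. If $x_0\in L_\infty(\Omega)$ and $\|x_0-\bar x\|_{L_2(\Omega)}+\|\bar\lambda\|_{L_2(\Omega)}\le\delta$, then the extremal equations of (2) have a solution with*
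$$
\|x(t)-\bar x\|_{L_2(\Omega)}+\|\lambda(t)-\bar\lambda\|_{L_2(\Omega)}\le c\,\delta\,(e^{-\mu t}+e^{-\mu(T-t)}),\qquad t\in[0,T].
$$

*Proof.* Apply Theorem 7 with $\varepsilon=(0,-\bar\lambda,0,x_0-\bar x)$ and $s(t)=(e^{-\mu t}+e^{-\mu(T-t)})^{-1}$. ∎

Theorem 7 compares a perturbed solution only with $z^0$. To conclude that late changes of the data hardly affect the early control, we have to compare two perturbed solutions. Neither of them is bounded in terms of $\delta$, and this is where the dimension enters.

**Theorem 9.** *Let Assumption 1 hold, let $k\in\{0,1\}$, and suppose that*
$$
n-n_*\le4(1-\theta). \tag{10}
$$
*After decreasing $\delta$ and $\mu$ independently of $T$, the set $\mathcal S(\varepsilon)$ has exactly one element for every regular $\varepsilon$ with $\|\varepsilon\|_{E_k}\le\delta$. Let $\varepsilon,\tilde\varepsilon$ be two such perturbations with $\varepsilon-\tilde\varepsilon\in D_0\times D_1$. Then the corresponding solutions and the controls $u=B^*\lambda$, $\tilde u=B^*\tilde\lambda$ satisfy*
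$$
[s(x-\tilde x)]+\|s(\lambda-\tilde\lambda)\|+\|s(u-\tilde u)\|\le c\|s(\varepsilon-\tilde\varepsilon)\|_{D_0\times D_1} \tag{11}
$$
*for all $\mu$-scalings $s$, with $c$ independent of $T$.*

For $f(x)=|x|^{d-1}x$, condition (10) is exactly (1).

*Proof.* Let $z\in\mathcal S(\varepsilon)$, $(y,p)=z-z^0$ and $a=f'(x)$.

*Step 1: splitting the adjoint.* Write $p=\pi+\hat p$, where
$$
-\pi'+A\pi+a\pi=\kappa p-\chi y+\varepsilon_1,\qquad\pi(T)=\varepsilon_T .
$$
By (8), the data of this equation have $D_k$-norm at most $c\delta$. The remainder solves
$$
-\hat p'+A\hat p+a\hat p=-(a-f'(x^0))\lambda^0,\qquad\hat p(T)=0 .
$$
Hence $|\hat p|\le c$ by (P1), and $[\hat p]_a\le[p]_a+[\pi]_a\le c\delta$.

It follows that $\hat{\mathbf a}=(a,\,a,\,f''(x)(\lambda^0+\hat p))$ is $L$-admissible for a fixed $L$. Given $\sigma$, choose $\iota\in(0,1)$ so that $|\hat{\mathbf a}-\mathbf a^0|\le\sigma$ outside $S=\{|y|>\iota\}\cup\{|\hat p|>\iota\}$. By (7), (8) and the bound on $[\hat p]_a$,
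$$
\int_S|\hat{\mathbf a}-\mathbf a^0|\le c\int_S(1+a)\le c\,\iota^{-2}\delta^2 .
$$
Thus Theorem 6 applies to $M_{\hat{\mathbf a}}$ if $\delta$ is small. The full linearization is
$$
G'(z)(v,w)=M_{\hat{\mathbf a}}(v,w)+(f''(x)\pi v,\,0,\,0,\,0).
$$

*Step 2: an estimate for $G'(z)$.* Let $G'(z)(v,w)=\eta\in D_0\times D_1$. Abbreviate $|\eta|=\|\eta\|_{D_0\times D_1}$ and $\mathcal N^2=\|v\|^2+\|w\|^2+\|B^*w\|^2$. Define $(\phi,\psi)$ by
$$
M_{\hat{\mathbf a}}(\phi,\psi)=(v,\,0,\,w+BB^*w,\,0),
$$
so that $[(\phi,\psi)]\le c\mathcal N$. The two potentials of $\hat{\mathbf a}$ coincide, so integration by parts gives
$$
\mathcal N^2=\langle\eta_1,\phi\rangle+\langle\eta_T,\phi(T)\rangle+\langle\eta_2,\psi\rangle+\langle\eta_0,\psi(0)\rangle-\int_Qf''(x)\,\pi v\phi .
$$
The first four terms are bounded by $c|\eta|\mathcal N$.

The functions $\pi$, $v$ and $\phi$ solve equations with the same potential $a$. Lemma 3 applies

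- to $\pi$, after time reversal, with $j=2k$ and $\mathcal D\le c\delta$;
- to $v$ with $j=2-\ell$ and $\mathcal D\le c(\mathcal N+|\eta|)$;
- to $\phi$ with $j=2-\ell$ and $\mathcal D\le c\mathcal N$.

Furthermore,
$$
\frac1{q_{2k}}+\frac2{q_{2-\ell}}\le\nu .
$$
For $n=2$ this holds because the left-hand side is at most $1$. For $n\ge3$ the left-hand side equals $1+(n-n_*)/(2n)$, so the inequality is (10).

The exponent $m$ defined by $1/(\nu q_{2k})+2/m=1$ therefore lies in $[2,\nu q_{2-\ell}]$. Hölder's inequality with the weight $(1+a)^\theta$ yields
$$
\int_Q|f''(x)\pi v\phi|\le K\int_Q(1+a)^\theta|\pi v\phi|\le c\,\delta\,(\mathcal N+|\eta|)\,\mathcal N .
$$
For small $\delta$ we conclude that $\mathcal N\le c|\eta|$. The energy estimate then gives $[v]\le c|\eta|$.

Identity (6) also holds for $G'(z)$. Applying these estimates to $(sv,sw)$ and decreasing $\mu$, we obtain
$$
[sv]+\|sw\|+\|sB^*w\|\le c|s\eta| . \tag{12}
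$$

*Step 3: continuation.* By (12), $\Psi'(\zeta)$ is injective at every solution of (9) in $\mathcal O$. By the Fredholm alternative it is invertible there. The pairs $(\zeta,\vartheta)$ solving (9) form a compact subset of $\mathcal O\times[0,1]$. The inverse function theorem thus shows that the number of solutions is finite and locally constant in $\vartheta$. It equals one at $\vartheta=0$, which proves uniqueness.

The inverse function theorem also shows that the solution is continuously differentiable along the segment from $\tilde\varepsilon$ to $\varepsilon$. Its derivative solves $G'(z)(v,w)=\varepsilon-\tilde\varepsilon$. Integrating (12) along the segment proves (11). ∎

**Remark 10.** The estimates in [8] are stated in $L_2(0,T;D(A))\cap H^1(0,T;L_2(\Omega))$. This norm cannot be kept if $n\ge3$ and $d>\frac{n+2}{n-2}$. Consider the model problem with $\ell=0$ and $\varepsilon=(0,0,0,\varepsilon_0)$, where $\varepsilon_0\in C_c^\infty(\Omega)$. A bound by $c\|\varepsilon_0\|_V$ in that norm would give $\|f(x)\|\le c\|\varepsilon_0\|_V$ through the state equation. Integrating the derivative of $(1-t)\int_\Omega|x(t)|^{d+1}$ over $(0,1)$ would then give
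$$
\|\varepsilon_0\|_{L_{d+1}(\Omega)}^{d+1}\le c\|f(x)\|(\|x\|+\|x'\|)\le c\|\varepsilon_0\|_V^2 .
$$
This cannot hold on a ball of $V$, since $H^1_0(\Omega)$ does not embed into $L_{d+1}(\Omega)$.

## 5. Examples beyond the threshold

From now on we consider the model problem of Remark 2. For $g,e\in L_\infty(Q)$, the system $G(z)=\varepsilon:=(g,0,e,0)$ is the optimality system of
$$
\min\ j(u)=\tfrac12\|x_u\|^2-\int_Qg\,x_u+\tfrac12\|u\|^2,\qquad x_u'+Ax_u+f(x_u)=Bu+e,\quad x_u(0)=0. \tag{13}
$$
For $e=0$ this is, up to a constant, problem (2) with target $x_{\rm d}=g$ and $x_0=0$. An *optimal control* is a global minimizer among all bounded controls. We write $\|g\|_{(k)}=\|(g,0)\|_{D_k}$.

Existence follows by removing artificial control bounds, as in [4].

**Lemma 11.** *Problem (13) has an optimal control. Each optimal control equals $B^*\lambda$ for a solution $z\in Z$ of $G(z)=\varepsilon$ with $[z]\le c\|\varepsilon\|_{E_0}$. If $T$ and $e$ are fixed and $g_i\to g$ in $L_\infty(Q)$, then every sequence of corresponding optimal solutions has a subsequence that converges uniformly to an optimal solution for $g$.*

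*Proof.* Under the constraint $|u|\le R$ a minimizer exists. Every such minimizer is the projection of $B^*\lambda$ onto $[-R,R]$, where $\lambda$ is its adjoint state [19, Chapter 5]. The inequality $j(u)\le j(0)$ and the energy estimates give $\|u\|+[z]\le c\|\varepsilon\|_{E_0}$.

By (P2), applied with the potentials $f(x)/x$ and $f'(x)$,
$$
\begin{aligned}
\|x\|_{L_\infty}&\le c(\|\lambda\|_{L_\infty}+\|e\|_{L_\infty}),\\
\|\lambda\|_{L_\infty}&\le c_T\|x\|_{L_\infty}^{n/(n+2)}\|x\|^{2/(n+2)}+c\|g\|_{L_\infty}.
\end{aligned}
$$
These inequalities bound $z$ independently of $R$. For large $R$, the constraint is therefore inactive and the minimal value does not depend on $R$. This proves the first two claims.

The bound is uniform along $(g_i)$, so (P3) provides a uniformly convergent subsequence. Its limit is optimal, as one sees by passing to the limit in the optimality inequality. ∎

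For comparison with the examples, we state what Theorem 9 says about optimal controls.

**Corollary 12.** *Let $f(x)=|x|^{d-1}x$, $d>2$, $e=0$, and suppose that (1) holds. There are $\delta,\mu,c>0$, independent of $T$, such that every bounded target with $\|g\|_{(k)}\le\delta$ has exactly one optimal control. If two such targets agree on $(0,t_1)$ and $\tau\le t_1$, then*
$$
\|u-\tilde u\|_{L_2(0,\tau;U)}\le c\,e^{-\mu(t_1-\tau)}\|g-\tilde g\|_{(0)} .
$$

*Proof.* For small $\delta$, Lemma 11 places all optimal solutions in $\mathcal S(\varepsilon)$. Apply Theorem 9 with $s(t)=e^{-\mu t}$. ∎

### 5.1. Necessity of the condition on $f''$

The examples are concentrated on small cylinders that the control can reach at a cost determined by scaling. We denote open balls by $\mathbb B_r(\omega)$.

**Lemma 13.** *There are $c,c_1>0$ such that the following holds for all small $r>0$. There are a ball $\mathbb B_r(\omega_r)\subset\Omega$, contained in $\Omega_c$ if $\ell=0$, a bounded control $u_r$ and a function $v_r\in W$ with*
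$$
\|u_r\|^2\le c\,r^{n-2+\ell},\qquad v_r'+Av_r+r^{-2}v_r\le Bu_r,\qquad v_r(0)=0,\qquad0\le v_r\le1 .
$$
*Both functions are independent of $T$ and vanish for $t\ge1$. Moreover, $v_r\ge c_1$ on $Q_r:=(r^2,2r^2)\times\mathbb B_r(\omega_r)$.*

*Proof.* For $\ell=0$, let $\omega_r$ be a fixed point of $\Omega_c$. Take for $v_r$ a parabolically rescaled cutoff function that equals one on $Q_r$, and set $u_r=v_r'+Av_r+r^{-2}v_r$. Then $|u_r|\le cr^{-2}$, and its support has measure at most $cr^{n+2}$.

For $\ell=1$, fix $\omega_0\in\Gamma_c$ with outer normal $\mathbf n$. Put $\omega_r=\omega_0-r\mathbf n$ and $\omega_r^+=\omega_0+r\mathbf n$. For small $r$, the balls of radius $r$ around these points lie inside and outside $\Omega$, respectively.

Let $\mathcal K$ be the heat kernel of $\mathbb R^n$, and let $2\sigma$ be its minimum on $[1,2]\times\{|\xi|\le3\}$. On $[0,\infty)\times\{|\xi|\ge1\}$, the function $\Theta=c'(\mathcal K-\sigma)_+^3$ is a $C^2$ subsolution of the heat equation. It has bounded support, vanishes at $t=0$, and is at most one for small $c'>0$. Set
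$$
v_r(t,\omega)=e^{-2t/r^2}\,\Theta\big(t/r^2,(\omega-\omega_r^+)/r\big),
$$
and let $u_r$ be its outer normal derivative on $\Sigma$. Then $v_r'-\Delta v_r+(1+r^{-2})v_r\le0$ in $Q$, and $v_r\ge c'e^{-4}\sigma^3$ on $Q_r$. Finally, $|u_r|\le c/r$, and $u_r$ is supported in a subset of $(0,1)\times\Gamma_c$ of measure at most $cr^{n+1}$. ∎

Let $Q_1=(1,2)\times\mathbb B_1(0)$. For $\varphi\in C_c^\infty(Q_1)$ we write $\varphi^r(t,\omega)=\varphi(t/r^2,(\omega-\omega_r)/r)$.

**Theorem 14.** *Let $f$ be odd and convex on $[0,\infty)$, with $\alpha^{-4}f'(\alpha)^{n-2k}\to\infty$ as $\alpha\to\infty$. Set $\theta_*=1-(n-n_*)/4$, and suppose that $f''/(1+f')^{\theta_*}$ is unbounded. Then for all $\delta>0$ and $T\ge1$ there is a regular $\varepsilon$ with $\|\varepsilon\|_{E_k}\le\delta$ for which the model system $G(z)=\varepsilon$ has two distinct solutions in $Z$ with $\|z\|\le\delta$.*

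*Proof.* Let $\alpha\to\infty$ along a sequence with $f''(\alpha)/f'(\alpha)^{\theta_*}\to\infty$, and set $r=f'(\alpha)^{-1/2}$. Choose $\zeta,\psi\in C_c^\infty(Q_1)$ that are odd in the first space variable, with $|\zeta|\le1$, $\psi\not\equiv0$, and $\zeta=\operatorname{sign}\psi$ wherever $\psi\ne0$. For a constant $C$ to be fixed below, put
$$
x=\alpha\zeta^r,\qquad\lambda=-\Lambda\psi^r,\qquad\Lambda=Cr^{\ell-4}/f''(\alpha),
$$
and define $\varepsilon=(g,0,e,0):=G(x,\lambda)$.

By convexity, $0\le f'(x)\le r^{-2}$ and $|f(x)|\le\alpha r^{-2}$. Hence $g$ and $e$ are bounded by $c(\alpha+\Lambda)r^{-2}$ and are supported in $Q_r$. By symmetry they have spatial mean zero. Poincaré's inequality on $\mathbb B_r(\omega_r)$ therefore gains a factor $r$ in the $V^*$-norm. We obtain
$$
\|(x,\lambda)\|+\|\varepsilon\|_{E_k}\le c(\alpha+\Lambda)r^{n/2-k}=c\,\alpha f'(\alpha)^{-(n-2k)/4}+cC\,\frac{f'(\alpha)^{\theta_*}}{f''(\alpha)}\longrightarrow0 .
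$$

The control $u=B^*\lambda$ is a critical point of (13). Let $v$ solve $v'+Av+f'(x)v=Bu_r$, $v(0)=0$. Then $\|v\|\le c\|u_r\|$, and $v\ge v_r$ by comparison. Since $f''(x)\lambda=-\Lambda f''(\alpha)|\psi^r|$,
$$
j''(u)(u_r,u_r)=\|u_r\|^2+\|v\|^2+\int_Qf''(x)\lambda v^2\le\big(c-Cc_1^2\|\psi\|_{L_1(Q_1)}\big)r^{n-2+\ell}.
$$
We fix $C$ so large that this is negative. Then $u$ is not optimal. Lemma 11 provides a second solution, whose norm also tends to zero. ∎

**Example 15.** Let $n_*\le n\le n_*+4$, so that $\theta_*\in[0,1]$. Suppose that $f$ satisfies the symmetry, convexity and growth hypotheses of Theorem 14. By Theorems 9 and 14, the model problem has unique small extremals for all regular perturbations that are small in $E_k$ if and only if
$$
\sup_{\mathbb R}\frac{|f''|}{(1+f')^{\theta_*}}<\infty .
$$
In dimension $n=n_*$, the function $\sinh x$ satisfies this condition and $xe^{x^2}$ does not. This includes boundary control in the plane with perturbations in $E_0$.

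### 5.2. Loss of decay for optimal controls

In this subsection $f(x)=|x|^{d-1}x$, $d>2$, $e=0$ and $\beta=2/(d-1)$. For a bounded control $u$ we define the rescaled cost and the rescaled state on $Q_1$ by
$$
J_r(u)=\tfrac12r^{2\beta+2-n-\ell}\big(\|x_u\|^2+\|u\|^2\big),\qquad X_r(u)(t,\xi)=r^\beta x_u(r^2t,\omega_r+r\xi).
$$
The next lemma shows that finitely many measurements of the state detect a nonconvexity that persists as $r\to0$.

**Lemma 16.** *There are $N\in\mathbb N$, $\varphi_1,\dots,\varphi_N\in C_c^\infty(Q_1)$, $\bar I\ge0$, $\sigma>0$ and a sequence of radii $r\to0$ with the following property. Put $P(u)=\big(\int_{Q_1}\varphi_iX_r(u)\big)_{i=1}^N$. For each of these radii and each $T\ge1$ there are bounded controls $u^\pm$ such that, with $\bar P=\frac12(P(u^+)+P(u^-))$,*
$$
\tfrac12\big(J_r(u^+)+J_r(u^-)\big)\le\bar I+\sigma, \tag{14}
$$
$$
J_r(u)+N|P(u)-\bar P|^2\ge\bar I+2\sigma\quad\text{for all bounded }u. \tag{15}
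$$

*Proof.* Let $\mathcal H(X)=\partial_tX-\Delta X+f(X)$ for $X\in L_{d,\rm loc}(Q_1)$. If $\ell=0$, set $I(X)=\frac12\|\mathcal H(X)\|^2_{L_2(Q_1)}\in[0,\infty]$. If $\ell=1$, set $I(X)=0$ when $\mathcal H(X)=0$, and $I(X)=\infty$ otherwise.

*Step 1: compactness.* Consider radii $r\to0$, arbitrary horizons, and controls for which $J_r(u)$ is bounded. We show that a subsequence of $X_r(u)$ converges in $L_{d,\rm loc}(Q_1)$ to a limit $X_\infty$ with $I(X_\infty)\le\liminf J_r(u)$.

The function $X=X_r(u)$ solves $\mathcal H(X)+r^2X=\mathcal U$ in $Q_1$. Here $\frac12\|\mathcal U\|^2_{L_2(Q_1)}\le J_r(u)$, and $\mathcal U=0$ if $\ell=1$. Let $\zeta\in C_c^\infty(Q_1)$ with $0\le\zeta\le1$, and let $m=2(d+1)/(d-1)$. Testing with $\zeta^mX$ gives
$$
\int\zeta^m\big(|\nabla X|^2+|X|^{d+1}\big)\le C_\zeta\int\zeta^{m-2}X^2+\int\mathcal U^2 .
$$
Since $\zeta^{m-2}X^2=(\zeta^m|X|^{d+1})^{2/(d+1)}$, the left-hand side is bounded. The equation then bounds $\partial_tX$ locally in $L_2(H^{-1})+L_{(d+1)/d}$. By the Aubin–Lions lemma, a subsequence converges in $L_{2,\rm loc}$, and hence in $L_{d,\rm loc}$. Thus $\mathcal H(X_\infty)$ is the weak limit of $\mathcal U$, which proves the claim.

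*Step 2: nonconvexity.* We construct controls $u^\pm$, independent of $T$, such that along a sequence $r\to0$
$$
X_r(u^\pm)\to X^\pm,\qquad\limsup_{r\to0}\,\sup_T\tfrac12\big(J_r(u^+)+J_r(u^-)\big)\le\bar I<I(\bar X),
$$
where $\bar X=\frac12(X^++X^-)$.

Let $\ell=1$. Take $u^-=0$ and $u^+=r^{-\beta}u_r$. By Lemma 13 and the energy estimate, $J_r(u^+)$ is bounded by a constant $\bar I$. The function $r^{-\beta}v_r$ is a subsolution of the state equation, because $\beta d=\beta+2$ and $0\le v_r\le1$. Hence $X_r(u^+)\ge c_1$. Step 1 gives a limit $X^+\ge c_1$ with $\mathcal H(X^+)=0$. Then $\mathcal H(\bar X)=(2^{-d}-2^{-1})f(X^+)\ne0$, so $I(\bar X)=\infty$.

Let $\ell=0$. Any $X^\pm\in C_c^\infty(Q_1)$, extended by zero, are rescaled states of controls $u^\pm$ with $J_r(u^\pm)\to I(X^\pm)$. It therefore suffices to find $X,v\in C_c^\infty(Q_1)$ with
$$
I''(X)(v,v)=\int(\partial_tv-\Delta v+f'(X)v)^2+\mathcal H(X)f''(X)v^2<0 .
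$$

First choose $0\le h\in C_c^\infty(\mathbb R)$ with $\int h''h^{d-2}\xi_1^2\,d\xi_1>0$. Such a function is obtained by cutting off $(1+\xi_1^2)^{-1/(2d-2)}$ on $R\le|\xi_1|\le2R$, with $R$ large. Indeed, without the cutoff the integrand is asymptotic to $d(d-1)^{-2}|\xi_1|^{-1}$, whereas the cutoff region contributes $O(1)$.

Next, let $\zeta\ge0$ be a nonzero bump function of $(t,\xi_2,\dots,\xi_n)$, supported near $(3/2,0)$. For $\alpha>0$ and small $\iota>0$ set
$$
X=\alpha\,\iota^{-\beta}h(\xi_1/\iota)\,\zeta .
$$
Fix $v\in C_c^\infty(Q_1)$ with $v=\xi_1$ near the support of $X$ for all small $\iota$. On that support $\partial_tv-\Delta v=0$. Substituting $\xi_1\mapsto\iota\xi_1$ gives
$$
I''(X)(v,v)=\iota^{-1}\big(C_2\alpha^{2d-2}-C_1\alpha^{d-1}\big)+O(1)\qquad(\iota\to0).
$$
The constant $C_2$ comes from $(f'(X)^2+f(X)f''(X))\xi_1^2$. The constant $C_1$ comes from $\partial_1^2X\,f''(X)\xi_1^2$ and is positive by the choice of $h$. Choosing first $\alpha$ and then $\iota$ small makes the expression negative.

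*Step 3: finitely many measurements.* Fix $\sigma>0$ with $\bar I+2\sigma<I(\bar X)$. Then (14) holds for all small $r$ in the sequence. Let $(\varphi_i)_{i\in\mathbb N}\subset C_c^\infty(Q_1)$ separate locally integrable functions.

We claim that, for some $N$, inequality (15) holds for all $r<1/N$ in the sequence and all $T\ge1$. Otherwise, choose a violating radius, horizon and control for every $N$. Step 1 gives a limit $X_\infty$ with $I(X_\infty)\le\bar I+2\sigma$. Since $|P(u)-\bar P|^2\le(\bar I+2\sigma)/N$, we have $\int\varphi_iX_\infty=\int\varphi_i\bar X$ for every $i$. Hence $X_\infty=\bar X$, a contradiction. ∎

We also need to know that distinct extremals remain distinct at the end of the horizon. The proof is a weighted estimate of Agmon–Nirenberg type [1].

**Lemma 17.** *Let $T\ge2$ and let $z,\tilde z\in Z$ satisfy $G(z)=G(\tilde z)$. If $x=\tilde x$ on $Q':=(T-1,T)\times\Omega$, then $z=\tilde z$.*

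*Proof.* The adjoint equation gives $\lambda=\tilde\lambda$ on $Q'$. Thus $(y,p)=z-\tilde z$ vanishes on $Q'$, and it solves
$$
y'+Ay=b_1y+BB^*p,\qquad p'-Ap=b_2p+b_3y
$$
with bounded coefficients $b_i$.

For $v\in H^1_0(0,T)$, $\varsigma\in\mathbb R$ and $m\ge1$, put $w=e^{mt^2/2}v$. Integration by parts gives
$$
\int_0^Te^{mt^2}|v'+\varsigma v|^2=\int_0^T|w'|^2+\big((\varsigma-mt)^2+m\big)w^2 .
$$
Moreover,
$$
m^{1/3}|\varsigma|^{2/3}\le m+|\varsigma|\le c_T\big((\varsigma-mt)^2+m\big).
$$
Write $|v|_\alpha=\|A^{\alpha/2}v\|_{L_2(\Omega)}$. Expanding in eigenfunctions of $A$, we obtain for $v\in W$ with $v(0)=v(T)=0$ that
$$
m^{1/3}\int_0^Te^{mt^2}|v|_{\alpha+2/3}^2\le c_T\int_0^Te^{mt^2}|v'\pm Av|_\alpha^2 .
$$

Fix $t_0\in(0,1)$ and a smooth function $\zeta(t)$ with $\zeta(0)=0$ and $\zeta=1$ on $[t_0,T]$. Apply the last inequality to $\zeta y$ with $\alpha=-2/3$, and to $\zeta p$ with $\alpha=0$. The trace is bounded on $H^{2/3}(\Omega)$, so $|BB^*p|_{-2/3}\le c|p|_{2/3}$ for both values of $\ell$. For large $m$, all terms on the right except those containing $\zeta'$ can be absorbed. This leaves
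$$
m^{1/3}\int_{t_0}^Te^{mt^2}\big(|y|_0^2+|p|_{2/3}^2\big)\le Ce^{mt_0^2}
$$
with $C$ independent of $m$. Let $m\to\infty$, and then $t_0\to0$. ∎

We can now show that both conclusions of Corollary 12 fail as soon as (1) does.

**Theorem 18.** *Consider the model problem with $f(x)=|x|^{d-1}x$, $d>2$, and $e=0$. Suppose that $(n-n_*)(d-1)>4$. For all $\delta>0$ and $\tau\in(0,1)$ there is $c_0>0$ such that the following holds for every $T\ge2$.*

*i) Some target $g\in C_c^\infty((0,\tau)\times\Omega)$ with $\|g\|_{(k)}\le\delta$ has two optimal controls whose distance in $L_2(0,\tau;U)$ is at least $c_0$.*

*ii) For every $\delta'>0$ there are bounded targets $g,\tilde g$ with*
$$
\|g\|_{(k)},\,\|\tilde g\|_{(k)}\le\delta,\qquad g=\tilde g\ \text{ on }(0,T-1)\times\Omega,\qquad\|g-\tilde g\|_{L_\infty(Q)}\le\delta',
$$
*such that $\|u-\tilde u\|_{L_2(0,\tau;U)}\ge c_0$ for all optimal controls $u$ for $g$ and $\tilde u$ for $\tilde g$.*

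*Proof.* We use the objects of Lemma 16. For $\mathbf q\in\mathbb R^N$ set
$$
g_{\mathbf q}=r^{\ell-4-\beta}\sum_{i=1}^N\mathbf q_i\varphi_i^r .
$$
With this target, $r^{2\beta+2-n-\ell}j(u)=J_r(u)-\mathbf q\cdot P(u)$.

Since $n>n_*\ge2$, Sobolev's inequality gives $\|g_{\mathbf q}\|_{(0)}\le cr\|g_{\mathbf q}\|$. For both values of $k$ we thus have
$$
\|g_{\mathbf q}\|_{(k)}\le c\,|\mathbf q|\,r^{(n-n_*)/2-\beta}.
$$
The exponent is positive by hypothesis. Fix $r$ in the sequence such that $2r^2\le\tau$, and such that $\|g_{\mathbf q}\|_{(k)}\le\delta/2$ whenever $|\mathbf q|^2\le4N(\bar I+\sigma)$. By the energy estimate for the difference of two states,
$$
|P(u)-P(\tilde u)|\le C_r\|u-\tilde u\|_{L_2(0,\tau;U)} \tag{16}
$$
with $C_r$ independent of $T$. We set $D=\sqrt{\sigma/N}$ and $c_0=D/(4C_r)$.

*i)* By Lemma 11, the convex function
$$
\Phi(\mathbf q)=\max_u\big(\mathbf q\cdot(P(u)-\bar P)-J_r(u)\big)
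$$
is finite on $\mathbb R^N$, and $\Phi(0)=0$. Averaging over $u^\pm$ and using (14) gives $\Phi\ge-(\bar I+\sigma)$. Hence $\Phi+|\cdot|^2/(4N)$ has a minimizer $\mathbf q$, and $|\mathbf q|^2\le4N(\bar I+\sigma)$.

Let $u^1$ be optimal for $g_{\mathbf q}$, and put $\mathbf e=P(u^1)-\bar P+\mathbf q/(2N)$. The lower bound on $\Phi$ gives $J_r(u^1)\le\mathbf q\cdot(P(u^1)-\bar P)+\bar I+\sigma$. Inserting this into (15), we find
$$
\sigma\le\mathbf q\cdot(P(u^1)-\bar P)+N|P(u^1)-\bar P|^2\le N|\mathbf e|^2 .
$$
Thus $|\mathbf e|\ge D$.

For $\vartheta>0$, let $u_\vartheta$ be optimal for $g_{\mathbf q-\vartheta\mathbf e}$. The definition of $\Phi$ and the minimality of $\mathbf q$ give
$$
\vartheta\,\mathbf e\cdot(P(u_\vartheta)-\bar P)\le\Phi(\mathbf q)-\Phi(\mathbf q-\vartheta\mathbf e)\le\frac{-2\vartheta\,\mathbf e\cdot\mathbf q+\vartheta^2|\mathbf e|^2}{4N}.
$$
Divide by $\vartheta$ and let $\vartheta\to0$. Lemma 11 yields an optimal control $u^2$ for $g_{\mathbf q}$ with $\mathbf e\cdot(P(u^2)-P(u^1)+\mathbf e)\le0$. Hence $|P(u^1)-P(u^2)|\ge D$, and (16) proves i).

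*ii)* By Lemma 11, there is a control $u^*$ that maximizes $\|x_u\|_{L_2(Q')}$ among the optimal controls for $g_{\mathbf q}$. Let $h=x_{u^*}$ on $Q'$ and $h=0$ elsewhere.

Suppose that $u$ is optimal for $g_{\mathbf q}$ and satisfies
$$
\int_Qh\,x_u\ge\int_Qh\,x_{u^*} . \tag{17}
$$
Expanding the square and using the maximality of $u^*$ gives $\|x_u-x_{u^*}\|_{L_2(Q')}^2\le0$. Lemma 17 then shows that $u=u^*$.

Every optimal control for $g_{\mathbf q}+\vartheta h$, $\vartheta>0$, satisfies (17). This follows by adding its optimality inequality to that of $u^*$. By Lemma 11, all these controls therefore converge to $u^*$ as $\vartheta\to0$. Fix $\vartheta>0$ such that $\|\vartheta h\|_{L_\infty(Q)}\le\delta'$, $\|\vartheta h\|_{(k)}\le\delta/4$, and
$$
|P(\tilde u)-P(u^*)|<D/4 \tag{18}
$$
for all optimal controls $\tilde u$ for $g_{\mathbf q}+\vartheta h$. Again by Lemma 11, inequality (18) remains true for the target $g_{\mathbf q'}+\vartheta h$ if $\mathbf q'$ is close to $\mathbf q$.

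After exchanging $u^1$ and $u^2$ if necessary, the vector $\mathbf v=P(u^1)-P(u^*)$ has length at least $D/2$. Take $\mathbf q'=\mathbf q+\vartheta'\mathbf v$ with $\vartheta'>0$ small, and set
$$
g=g_{\mathbf q'},\qquad\tilde g=g_{\mathbf q'}+\vartheta h .
$$
These targets satisfy the required bounds and agree on $(0,T-1)\times\Omega$.

Let $u$ be optimal for $g$. Adding the optimality inequalities of $u$ and $u^1$ gives $\mathbf v\cdot P(u)\ge\mathbf v\cdot P(u^1)$. Hence $|P(u)-P(u^*)|\ge|\mathbf v|\ge D/2$. Together with (18), this gives $|P(u)-P(\tilde u)|\ge D/4$ for every optimal control $\tilde u$ for $\tilde g$. The claim follows from (16). ∎

## 6. Conclusion and outlook

For power nonlinearities of degree $d>2$, condition (1) separates two kinds of behavior of the model problem with small bounded targets. If it holds, the optimal control is unique, and the influence of late data on its initial part decays exponentially. If it fails, an arbitrarily small change at the end of the horizon can alter the initial part by an amount that does not decrease with $T$. Smallness in the integral norms considered here then no longer guarantees that a predictive controller computes an accurate feedback from a coarse description of the late horizon.

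Two questions remain open. First, if $n<n_*$, Theorem 9 covers $\theta\le1$, while Theorem 14 requires the condition to fail for an exponent $\theta_*>1$. Nonlinearities such as $xe^{x^2}$ lie in this gap. Second, the targets in Theorem 18 are concentrated in time as well as in space. We have not determined the threshold for targets that are independent of time.
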